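# APPROXIMATION SCHEME FOR THE NET SAVING IN SINGLE MACHINE SCHEDULING WITH CONTROLLABLE PROCESSING TIMES, VIA PATH FLOWS WITH CONGESTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a deterministic polynomial time approximation scheme (PTAS) for maximizing the net saving on a single machine, that is, the decrease in total weighted completion time minus the compression cost. The compression costs may be linear or given by finite lists of modes. The result follows from a PTAS for unsplittable flow on a path with the objective profit minus congestion cost, where each request may offer a chain of nested alternatives. An edge cost may be any nonnegative convex function $\phi$ with $\phi(0)=0$ such that $\phi(x)/x^q$ is nondecreasing, for a fixed $q>1$. Hard capacities are allowed. With one alternative per request, the running time is $N^{O(\varepsilon^{-4})}$ for input length $N$. In contrast, semi-definite relaxations of polynomial size with data-independent constraints overestimate the saving by a factor of at least $9/8-o(1)$ in the worst case.

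**Keywords** Controllable processing times, Unsplittable flow, Approximation scheme, Semi-definite programming

**2000 MR Subject Classification** 90B35, 90C27, 68W25

## § 1. Introduction

A single machine has to process $n$ jobs. Job $j$ has a weight $w_j>0$ and a normal processing time $p_j$, which may be shortened by any amount $t_j\in[0,u_j]$ at a price of $c_j\ge0$ per unit. The data are integers and $0\le u_j\le p_j$. A schedule with completion times $C_j$ has cost
$$Z=\sum_j w_jC_j+\sum_j c_jt_j .$$
We call this the *linear model*. In the *mode model*, each job instead has a finite list of nonnegative integer processing times, each with its own integer cost of either sign. Let $Z^*$ be the optimal cost, and let $Z^0$ be the optimal cost when every job keeps its longest time. The *net saving* of a schedule is $Z^0-Z$.

Vickson [1] proved that the linear model has an optimum with $t_j\in\{0,u_j\}$ for all $j$, so it reduces to two modes per job. The problem is NP-hard (see [2, 3]). For the cost $Z$, Zhang, Tang and Chen [4] obtained the ratio $3/2$, and Xu [5] obtained $1.27$. If $u_j=p_j$ for all $j$, the objective is a half-product plus a constant, and fully polynomial schemes exist both for the saving [6] and for the cost [7]. A different model, with convex resource consumption, is treated in [8].

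Chen and Zhang [9] represented each job by a *kernel* of two alternatives. They showed that a constant minus $Z$ is the value of a vertex-cover problem with kernel constraints (MKVC), and approximated this value within $0.935$ by semi-definite programming. Their resulting ratio for $Z$ depends on an instance parameter that they could not bound.

The net saving is the same complementary objective with the smaller constant $Z^0$. It measures exactly the benefit of controlling the processing times. A good ratio for $Z$ says nothing about this benefit, since a schedule that compresses no job may already achieve that ratio. We know of no earlier approximation scheme for the saving when the $u_j$ are arbitrary.

We obtain one through unsplittable flow on a path (UFP). In UFP, one selects subpaths with weights and profits, subject to edge capacities. After the quasi-polynomial schemes of [10, 11] and the special cases in [11, 12], Grandoni, Mömke and Wiese [13] found a PTAS. The saving leads to a variant with a quadratic cost on each edge, in which profit and cost may almost cancel. Errors proportional to the gross profit, or to the total interaction as in the scheme for interval graphs in [14], are then too large.

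Our main theorem gives a PTAS for profit minus cost whenever the edge costs are convex and grow at least like a fixed power $q>1$, in the sense of (3.1). It also permits nested alternatives. Thus it contains both the scheduling problem and the theorem of [13], and its proof is self-contained.

Several ingredients come from earlier work. Dynamic programming over step functions goes back to [10], and sacrificing tasks to create slack goes back to [12]. Decompositions guided by ratios of profit to weight appear in [11, 13]. We also use the local ratio argument of [15] and the random dissection of [16]. We add three things: a sweep that converts slack into edge lengths, a telescoping rule for kernels, and an estimate that charges all errors to the net optimum.

Section 2 translates scheduling into the path problem and excludes a fully polynomial scheme unless P = NP. Section 3 gives the algorithm. Section 4 proves the lower bound for semi-definite relaxations with data-independent constraints.

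## § 2. Translation into a Path Problem

The *maximum profit path flow problem with kernel constraints* (MKPF) is defined as follows. We are given a path and a set of tasks. Task $j$ has a nonempty subpath $I_j$, regarded as a set of edges, a positive integer weight $w_j$, and a rational profit $b_j$. The tasks are partitioned into kernels. Each kernel is a chain: it has a linear order $\prec$ such that
$$j\prec j'\quad\Longrightarrow\quad I_j\subseteq I_{j'}\ \text{ and }\ w_j\le w_{j'} .$$
Each edge $e$ has a nondecreasing cost function $\phi_e:[0,\infty)\to[0,\infty]$ with $\phi_e(0)=0$. Its values at integers are rational or infinite, and are computable in polynomial time.

A *selection* $S$ contains at most one task from each kernel. Its load on $e$ is $L_S(e)=\sum_{j\in S,\,e\in I_j}w_j$. Writing $b(S)=\sum_{j\in S}b_j$, the problem is
$$\text{MKPF}:\qquad f^*=\max_S f(S),\qquad f(S)=b(S)-\sum_e\phi_e(L_S(e)).$$
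UFP is the case of singleton kernels in which $\phi_e$ is zero up to a capacity and infinite above it.

For scheduling, we allow two reference schedules. Either every job has its longest mode or every job has its shortest mode, and the jobs are sequenced optimally. From now on $Z^0$ denotes the cost of the chosen reference. We assume that the modes of each job have distinct processing times.

**Proposition 2.1.** *For either reference, maximizing $Z^0-Z$ in the mode model is an instance of MKPF with costs $\phi_e(x)=\mu_ex^2/2$, where $\mu_e>0$. If each job has at most two modes, all kernels are singletons.*

**Proof.** Suppose that job $j$ runs for time $T_j$ at cost $d_j$. Put $\rho_j=T_j/w_j$ and $W(y)=\sum_{j:\rho_j>y}w_j$. By Smith's rule [17], the least total weighted completion time is
$$\sum_jw_j^2\rho_j+\sum_{i<j}w_iw_j\min\{\rho_i,\rho_j\}
=\frac12\int_0^\infty W(y)^2\,dy+\frac12\sum_jw_j^2\rho_j. \tag{2.1}$$
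Mark the quantities of the reference schedule by a superscript $0$.

Take the ratios of all modes, in increasing order, as the vertices of the path. Let $\mu_e$ be the distance between the ends of $e$. Each non-reference mode $(T,d)$ of job $j$ gives a task of weight $w_j$, whose interval $I$ lies between $T/w_j$ and $\rho_j^0$. Its profit is
$$\pm\, w_j\int_I\Big(W^0(y)+\frac{w_j}{2}\Big)dy+d_j^0-d, \tag{2.2}$$
with the upper sign for the longest-mode reference. The tasks of one job form a chain, and we take them as a kernel.

Selections now correspond to choices of modes, and $W=W^0\mp L_S$. Substitution in (2.1) gives $Z^0-Z=b(S)-\frac12\int L_S^2=f(S)$. This completes the proof.

The translation also gives a short hardness proof.

**Proposition 2.2.** *The linear model is strongly NP-hard. Its net saving has no fully polynomial approximation scheme unless P = NP.*

**Proof.** It is strongly NP-complete to decide whether positive integers $a_1,\dots,a_m$ of sum $gB$ can be divided into $g$ groups of sum $B$ (see [18]).

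For $1\le i\le m$ and $1\le l\le g$, create a job of weight $a_i$, normal time $a_i(m+l)$ and shortest time $a_ii$. Its interval is $[i,m+l)$. Put
$$D(y)=\sum_{i\le y}a_i-B\,|\{l:m+l\le y\}|.$$
Then $0\le D\le W^0$ for the longest-mode reference. Let the unit price of job $(i,l)$ be the average of $W^0+a_i/2-D$ over its interval. By (2.2),
$$f(S)=\frac12\int D^2-\frac12\int(L_S-D)^2 .$$
Comparing jumps, we see that $L_S=D$ exactly when $S$ assigns each $i$ to one $l$ and each group has sum $B$. Otherwise the subtracted term is at least $1/2$.

Multiply all weights and prices by $G=4\sum_j u_j$, which enlarges this gap to $G/2$. Rounding the prices up to integers changes any saving by at most $G/4$. All numbers, including the optimal saving, are now polynomially bounded integers. Both assertions follow.

## § 3. Approximation Algorithm

Let $N$ be the input length and $M$ the number of tasks. For a fixed $q>1$, consider the condition
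$$\phi_e\text{ is convex, and }\phi_e(x)/x^q\text{ is nondecreasing on }(0,\infty). \tag{3.1}$$
It holds for hard capacities and for powers with exponent at least $q$. It is preserved by sums and positive multiples. An additional linear cost can be absorbed into the profits.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$, there is a deterministic polynomial time algorithm for MKPF whose output $\widehat S$ has the following properties.*

(a) *For every selection $S$,*
$$f(\widehat S)\ge(1-\varepsilon)b(S)-\sum_e\phi_e(L_S(e)).$$

(b) *If every edge satisfies (3.1), then $f(\widehat S)\ge(1-\varepsilon)f^*$.*

*The algorithm uses $N^{O(\varepsilon^{-4})}$ steps and cost evaluations for singleton kernels, and $N^{(2/\varepsilon)^{O(1/\varepsilon)}}$ in general. For* (b)*, the implied constants depend on $q$.*

We first describe the algorithm, which finds the best member of a family of *plans*. We then show that this family contains a good plan.

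Subdivide every edge into two, and give one half the original cost and the other half cost zero. Every task now has at least two edges. Fix an integer $k\ge2$, and put $\Lambda=33k^2$ and
$$(\beta,h)=\begin{cases}(2,\ \lceil\log_2(4k\Lambda)\rceil),&\text{if all kernels are singletons},\\ ((6\Lambda)^k,\ 0),&\text{otherwise}.\end{cases}$$
Also put
$$\kappa_0=k\Big(\frac{\beta^{h+1}}{\Lambda}+4\Big),\qquad \kappa=2\beta^{h+1}+1+2\kappa_0,\qquad \delta=\frac1{8k(M+1)} .$$
Thus $\kappa=O(k^3)$ for singleton kernels, and $\kappa=k^{O(k)}$ in general.

Let $\mathcal V$ consist of all numbers $x+\lfloor y\rfloor$, where $x$ is a sum of at most $k$ task weights and $y$ is zero or a power of $1+\delta$ in $[1,2\sum_jw_j]$. Then $|\mathcal V|=N^{O(k)}$.

A *record* on a subpath $B$ is a pair $(U,P)$. Here $U:B\to\mathcal V$ has at most $\kappa$ constant pieces, and $P$ is a set of at most $\kappa$ kernels. The function $U$ will bound the load from above, and $P$ will list some kernels whose load has already been counted.

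A plan is built on a tree of subpaths, called *blocks*. The root is the whole path and the leaves are the single edges. Every inner block is partitioned into at least two and at most $\kappa$ children. The *home* of a task is the smallest block containing it. For a kernel $K$ and an inner block $B$, let $b(K,B)$ be the maximum of zero and the profits of the tasks of $K$ that lie within a single child of $B$. The plan makes choices according to four rules.

1. The root starts with the record $(0,\emptyset)$.
2. An inner block $B$ visits the kernels in a fixed order. At kernel $K$, it either does nothing or *picks* one task $j\in K$ whose home is $B$. A pick earns $b_j-b(K,B)$ and replaces the current record $(U,P)$ by a record $(U',P')$ with $U'\ge U$ and $P'\subseteq P\cup\{K\}$. If $K\notin P$, we also require $U'\ge U+w_j\mathbf 1_{I_j}$.
3. If $(U,P)$ is the last record of $B$, each child starts with a record $(U',P')$ such that $U'\ge U$ on that child and $P'\subseteq P$.
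4. A leaf $e$ with record $(U,P)$ pays $\phi_e(U(e))$.

The value of a plan is its earnings minus its payments.

**Lemma 3.1.** *In $N^{O(k\kappa)}$ steps one can find a selection $\widehat S$ such that $f(\widehat S)$ is at least the value of every plan.*

**Proof.** The remaining choices in and below a block depend only on the block, its partition, the next kernel and the current record. There are $N^{O(k\kappa)}$ such states. The children of a block are optimized independently. Hence dynamic programming, from shorter blocks to longer ones, finds a best plan within the stated bound.

Suppose that this plan picks tasks from a kernel $K$. Their homes all contain the smallest task of $K$, so they are nested. List the picks from top to bottom as $j_1,\dots,j_r$, with homes $B_1,\dots,B_r$. We have $b(K,B_l)\ge b_{j_{l+1}}$ for $l<r$, and $b(K,B_r)\ge0$. So the earnings from $K$ total at most $b_{j_1}$.

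Let $\widehat S$ consist of these first picks. When $j_1$ is picked, $K\notin P$, so its load is added to the record. Therefore $U(e)\ge L_{\widehat S}(e)$ at every leaf. The lemma follows because the costs are nondecreasing.

The remaining constructions belong only to the analysis. Fix a selection $S$ and arbitrary values $v_j\ge0$ for $j\in S$. Write $S_e$ for the tasks of $S$ that use $e$, and define
$$s_e=\max\Big\{s\ge0:\ \sum_{j\in S_e}\min\{w_j,s\}\ge ks\Big\}. \tag{3.2}$$
Equality holds at $s=s_e$. Call $j\in S_e$ *large at $e$* if $w_j>s_e$, and *small at $e$* otherwise. Fewer than $k$ tasks are large at $e$, since otherwise $s_e$ could be increased. The small ones have total weight at most $ks_e$.

**Lemma 3.2.** *There is a set $D\subseteq S$ with $L_D(e)\ge s_e$ for all $e$ and $v(D)\le4v(S)/(k-1)$.*

**Proof.** We use induction on the number of positive values. Let $A=\{j\in S:v_j=0\}$. If $L_A\ge s$, take $D=A$. This includes the base case.

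Otherwise, choose an edge $e$ maximizing $\Delta=s_e-L_A(e)>0$. Put $v'_j=\min\{w_j,\Delta\}$ on $S_e\setminus A$, and $v'_j=0$ elsewhere. Since $\Delta\le s_e$ and $L_A(e)<s_e$, equation (3.2) gives
$$v'(S)\ge\frac{\Delta}{s_e}\sum_{j\in S_e\setminus A}\min\{w_j,s_e\}\ge(k-1)\Delta .$$

Take the largest $\lambda$ with $v-\lambda v'\ge0$, and apply induction to these values. Add $A$ to the resulting set $D$. Then delete tasks outside $A$ as long as $L_D\ge s$ remains true. The bound for $v-\lambda v'$ is preserved, so it suffices to prove $v'(D)\le4\Delta$.

Suppose that this fails. Among the tasks of $D\setminus A$ that use $e$, collect those extending farthest to the left until their $v'$-sum first reaches $\Delta$. Form a second group in the same way to the right; the groups may overlap. Each group has $v'$-sum less than $2\Delta$, so some task $j\in D\setminus A$ using $e$ belongs to neither. Every edge of $I_j$ is used by all tasks of one group, whose weight is at least $\Delta$. As $L_A\ge s-\Delta$ everywhere, $j$ could have been deleted. This contradiction completes the proof.

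We shall spend this slack on lengthening the other tasks. An *anchor* $a$ consists of a vertex, a weight $w_a$ and a radius $R_a$. Given edge lengths $\nu_e$, the anchor *reaches* an edge $e$ if the subpath from its vertex through $e$ has length less than $R_a$.

**Lemma 3.3.** *For any finite family of anchors and any numbers $\tau_e\ge0$, there are lengths $\nu_e\ge0$ such that the anchors reaching each edge $e$ have total weight at most $2\tau_e$, and*
$$\sum_e\tau_e\nu_e\le2\sum_aw_aR_a .$$

**Proof.** Sweep from left to right. When an anchor is met, give it the residual radius $R_a$. At edge $e$, choose the least $\nu_e\ge0$ such that the anchors already met with residual greater than $\nu_e$ have total weight at most $\tau_e$. Then reduce all their residuals by $\nu_e$, stopping at zero.

If $\nu_e>0$, the anchors with residual at least $\nu_e$ had total weight greater than $\tau_e$. So the weighted sum of residuals falls by at least $\tau_e\nu_e$. Consequently $\sum_e\tau_e\nu_e\le\sum_aw_aR_a$, and the weight reaching $e$ from the left is at most $\tau_e$.

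Make the same sweep from right to left and add the two length functions. Increasing lengths can only reduce the reach of an anchor, so the sum has both properties.

**Lemma 3.4.** *There is a set $S'\subseteq S$ with*
$$v(S')\ge(1-10/k)\,v(S),\qquad L_{S'}(e)+s_e\le L_S(e)\quad\text{for all }e,$$
*and there is a plan of value at least*
$$b(S')-\sum_e\phi_e\big(L_{S'}(e)+s_e\big).$$

**Proof.** If $v(S)=0$, take $S'=\emptyset$ and a plan with no picks and zero records. Otherwise, discard the set $D$ of Lemma 3.2 and all tasks of value zero. This already ensures the load inequality. The numbers $s_e$ and the terms large and small continue to refer to the original $S$.

*Step 1. Lengths.* For $j\in S$ with $v_j>0$, put $R_j=v_j/w_j$, and let $K(j)$ be its kernel. Create the following anchors, each of weight $w_j$:

- one of radius $R_j$ at each end of $I_j$;
- one of radius $2^{-u}R_j$ for each $0\le u<|K(j)|$, at a vertex $z_j$ of the smallest task of $K(j)$.

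Then $\sum_aw_aR_a\le4v(S)$. Apply Lemma 3.3 with $\tau_e=s_e/4$, and increase the lengths slightly to make them all positive. We obtain
$$\sum_es_e\nu_e\le33\,v(S),\qquad \sum_{a\text{ reaches }e}w_a\le\frac{s_e}2. \tag{3.3}$$

Let $\ell_j$ be the length of $I_j$, and let $g_j$ be the total length of its edges at which $j$ is small. Then
$$\sum_{j\in S}w_jg_j\le k\sum_es_e\nu_e\le33k\,v(S).$$
Discard every task with $g_j>\Lambda R_j$. Such a task has $v_j<w_jg_j/\Lambda$, so the value lost is at most $v(S)/k$.

*Step 2. The tree.* Lay out the edges as consecutive half-open real intervals of lengths $\nu_e$, and let $\ell$ be their total length. Choose $\theta$ uniformly in $[0,1)$ and put $\lambda_i=\ell\beta^{\theta-i}$. Then choose $\xi$ uniformly in $[0,\lambda_1)$. For $i\ge1$, *grid $i$* is the set $\xi+\lambda_i\mathbb Z$.

Let $\Pi_0$ have the whole path as its only cell. For $i\ge1$, the cells of $\Pi_i$ are the single edges that contain a point of grid $i$, and the maximal runs of other edges. These partitions refine one another and eventually consist of single edges. Their distinct cells are our blocks.

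An inner block has *level* $i$ if it belongs to $\Pi_{i-1}$ but not to $\Pi_i$. Leaves have level $\infty$. An inner block of level $i$ has length at most $\lambda_{i-1}$. It therefore contains at most $\beta^{h+1}$ points of grid $i+h$, and
$$\text{at most }2\beta^{h+1}+1\text{ cells of }\Pi_{i+h}. \tag{3.4}$$
In particular, it has at most $\kappa$ children.

Since $I_j$ has at least two edges, the level $i_j$ of its home is the first $i$ for which grid $i$ meets $I_j$. Discard $j$ if
$$\ell_j<2\Lambda\lambda_{i_j+h}. \tag{3.5}$$
For fixed $\theta$, grid $i$ meets $I_j$ with probability at most $\min\{1,\ell_j/\lambda_i\}$. Put $\alpha=\beta^h/(2\Lambda)$. Sum over the levels with $\lambda_i>\alpha\ell_j$ and average over $\theta$. This bounds the probability of (3.5) by
$$\frac1{\ln\beta}\int_\alpha^\infty\min\Big\{1,\frac1z\Big\}\frac{dz}z\le\frac1k .$$
Indeed, for singleton kernels $\alpha\ge2k$ and the left side is $1/(\alpha\ln2)$. In the other case it is $(1+\ln(2\Lambda))/(k\ln(6\Lambda))$.

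Fix $\theta$ and $\xi$ so that this step loses value at most $v(S)/k$. Let $S'$ be the set of remaining tasks. The total loss is at most
$$\Big(\frac4{k-1}+\frac2k\Big)v(S)\le\frac{10}k\,v(S).$$

*Step 3. Tasks whose ends must be kept exactly.* For $j\in S'$, let $i'_j$ be the least $i\ge i_j$ with $\lambda_{i+h}<R_j$. Call $j$ *sharp at level $i$* if $i_j\le i<i'_j$. We claim that
$$\text{a subpath of length at most }\lambda_{i-1}\text{ meets at most }\kappa_0\text{ tasks sharp at level }i. \tag{3.6}$$

Put $\lambda=\lambda_{i+h}$. A task sharp at level $i$ has $\ell_j\ge2\Lambda\lambda$ and $g_j\le\Lambda R_j\le\Lambda\lambda$. If it meets the subpath, it contains a real interval of length $2\Lambda\lambda$ lying within distance $2\Lambda\lambda$ of that subpath. It is large on at least half of this interval. Fewer than $k$ tasks are large at any point. Hence the number of such tasks is at most
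$$\frac{k(\beta^{h+1}\lambda+4\Lambda\lambda)}{\Lambda\lambda}=\kappa_0,$$
as claimed.

Let $\bar I_j$ be the union of the cells of $\Pi_{i'_j+h}$ that meet $I_j$. An edge of $\bar I_j\setminus I_j$ lies in a cell that has more than one edge and contains an end of $I_j$. This cell has length less than $R_j$, so the edge is reached by an end anchor of $j$.

*Step 4. Picks.* Pick each $j\in S'$ at its home $B$. If $b(K(j),B)>0$, also pick a task attaining this profit, at its own home. Continue in the same way until the subtracted profit is zero. Call these later picks the *followers* of $j$. They precede $j$ in its chain, and the earnings of $j$ and its followers total exactly $b_j$.

At any moment in a block of level $i$, give each task already picked in that block or an ancestor a *trace*, as follows.

- A task $j\in S'$ has trace $I_j$ if $i<i'_j$, and trace $\bar I_j$ otherwise.
- A follower of $j$ whose home has level at most $i'_j$ has empty trace.
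- Any other follower has its whole home as its trace.

For an edge $e$ of the block, let $A(e)$ be the multiset of weights of the tasks whose traces contain $e$. This multiset only grows on the way from the root to the leaf $e$.

Followers occur only when $h=0$. Number the followers of $j$ with nonempty trace by $u=0,1,\dots$. The home of follower $u$ has level at least $i'_j+1+u$, so its length is at most $\lambda_{i'_j+u}<2^{-u}R_j$. This home contains $z_j$. Therefore all its edges are reached by anchor $u$ at $z_j$, whose weight is at least that of the follower.

It follows from (3.3) that $A(e)$ always consists of weights of tasks of $S'$ that use $e$, together with extra weights of total at most $s_e/2$.

*Step 5. Records.* For a multiset $A$, let $\Sigma(A)$ be its sum. Let $r(A)$ be the sum left after removing its $k$ largest members, or zero if $|A|\le k$. Let $y(A)$ be the least power of $1+\delta$ that is at least $(1+\delta)^{|A|}r(A)$, with $y(A)=0$ if $r(A)=0$. Define
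$$\langle A\rangle=\Sigma(A)-r(A)+\lfloor y(A)\rfloor .$$
We have
$$\big((1+\delta)^{|A|}-1\big)r(A)\le y(A)-r(A)\le\big((1+\delta)^{|A|+1}-1\big)r(A). \tag{3.7}$$
Inserting a weight $w$ increases $|A|$ by one and does not decrease $r(A)$. By (3.7), it does not decrease $\langle A\rangle-\Sigma(A)=\lfloor y(A)-r(A)\rfloor$. Thus it increases $\langle A\rangle$ by at least $w$.

In a block of level $i$, put $U(e)=\langle A(e)\rangle$. This lies in $\mathcal V$ because $|A(e)|\le M$. Let $P$ consist of the kernels of the tasks $j\in S'$ that have already been picked, meet the block, and are sharp at level $i-1$ or $i$. At leaves put $P=\emptyset$.

By (3.6), $|P|\le2\kappa_0$. Within an inner block, $A(e)$ changes only at cell boundaries of $\Pi_{i+h}$ and at ends of tasks sharp at level $i$. By (3.4) and (3.6), $U$ has at most $\kappa$ pieces. So $(U,P)$ is a record.

We check the rules. A pick with nonempty trace raises $U$ by at least its weight on its subpath. A follower of $j$ with empty trace is picked at a level $i$ with $i_j<i\le i'_j$. Then $j$ is sharp at level $i-1$ and meets the block, so $K(j)\in P$. Hence Rule 2 holds.

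On passing to a child, traces can only grow. A task whose kernel is in the child's initial set $P$ is sharp at the parent's level, so its kernel is in the parent's last set $P$. Hence Rule 3 holds.

Finally, fewer than $k$ tasks are large at $e$, so $r(A(e))\le ks_e+s_e/2\le2ks_e$. Also $(1+\delta)^{M+1}-1\le1/(4k)$. At the leaf $e$, inequality (3.7) gives
$$U(e)\le\Sigma(A(e))+\frac{s_e}2\le L_{S'}(e)+s_e .$$
The plan earns $b(S')$, which completes the proof.

**Proof of Theorem 3.1.** We run the algorithm of Lemma 3.1.

For (a), we may assume that all tasks of $S$ have nonnegative profit, since removing the others can only increase the right side. Apply Lemma 3.4 with $v_j=b_j$ and $k\ge10/\varepsilon$.

For (b), let $S$ be optimal and number its tasks $1,\dots,r$. All its edge costs are finite. Put
$$v_j=f(\{1,\dots,j\})-f(\{1,\dots,j-1\}).$$
By convexity, $f$ is submodular on the subsets of $S$. Hence $v_j\ge f(S)-f(S\setminus\{j\})\ge0$, and $f(S')\ge v(S')$ for every $S'\subseteq S$. Also $v(S)=f^*$.

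For $0\le x\le L_S(e)$, define
$$\psi_e(x)=\phi_e(L_S(e))-\phi_e(L_S(e)-x).$$
This function is concave and nondecreasing, and $\psi_e(0)=0$. For the set $S'$ of Lemma 3.4, convexity and $L_{S'}+s\le L_S$ give
$$\phi_e(L_{S'}(e)+s_e)-\phi_e(L_{S'}(e))\le\psi_e(s_e).$$
Therefore
$$f(\widehat S)\ge(1-10/k)f^*-\sum_e\psi_e(s_e). \tag{3.8}$$

It remains to bound the last sum. Removing a task cannot improve $S$, so $b_j\ge\sum_{e\in I_j}\psi_e(w_j)$. Summing over $j\in S$ gives
$$f^*\ge\sum_e\Big(\sum_{j\in S_e}\psi_e(w_j)-\phi_e(L_S(e))\Big). \tag{3.9}$$
An edge with at most one task contributes zero and has $s_e=0$. For any other edge, set aside one heaviest task. Let $R$ be the total weight of the remaining tasks on the edge, and let $X$ be the sum of their $\psi_e(w_j)$. The term of this edge in (3.9) equals $X-\phi_e(R)$.

Each remaining task satisfies $L_S(e)-w_j\ge R$. Writing $\phi'_e$ for the left derivative, we get
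$$X\ge R\,\phi'_e(R)\ge q\,\phi_e(R),$$
where the first inequality uses convexity and the second uses the growth condition in (3.1). If $s_e>0$, concavity of $\psi_e$ gives $\psi_e(w_j)\ge\min\{w_j,s_e\}\,\psi_e(s_e)/s_e$. Together with (3.2), this yields $X\ge(k-1)\psi_e(s_e)$, which is also true if $s_e=0$. Thus
$$f^*\ge\Big(1-\frac1q\Big)(k-1)\sum_e\psi_e(s_e).$$
By (3.8),
$$f(\widehat S)\ge\Big(1-\frac{10}k-\frac q{(q-1)(k-1)}\Big)f^* .$$
So $k=O(1/\varepsilon)$ suffices, and Lemma 3.1 gives the stated running times. This completes the proof.

Proposition 2.1 and Theorem 3.1(b), with $q=2$, now give the scheduling result.

**Theorem 3.2.** *In the linear model and in the mode model, for either reference and every fixed $\varepsilon\in(0,1)$, one can find in deterministic polynomial time a single machine schedule with*
$$Z^0-Z\ge(1-\varepsilon)(Z^0-Z^*).$$
*In the linear model the running time is $N^{O(\varepsilon^{-4})}$.*

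The same ratio holds when $Z^0$ is replaced by any larger constant. The constant in [9] is at least $Z^0$, because cover values are nonnegative. So the ratio $0.935$ improves to $1-\varepsilon$ on the MKVC instances that arise there from scheduling.

The theorem also covers order acceptance with controllable processing times. Represent rejection by a mode of time zero and cost zero, and give each accepted mode, of positive time, its compression cost minus its revenue. The saving over the shortest-mode reference is then the total profit.

Finally, the transfer from the maximum problem back to the cost, attempted in [9], can now be made without any instance parameter.

**Corollary 3.1.** *If all mode costs are nonnegative, Theorem 3.2 also yields a PTAS for $Z$.*

**Proof.** Let $\varepsilon\le1/2$. Take any schedule, with cost $Z$ and mode costs $d_j$. Delete every mode of job $j$ that costs more than $d_j+w_jC_j/\varepsilon^2$. The shortest-mode reference of the reduced instance costs at most $2Z/\varepsilon^2$.

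Fix an optimum of the original instance, and let $F$ be the set of jobs whose optimal mode was deleted. Then $\sum_{j\in F}w_jC_j\le\varepsilon^2Z^*$. Give the jobs in $F$ their current modes and the others their optimal modes. The mode costs are at most those of the optimum. By the triangle inequality, the square root of (2.1) is subadditive on disjoint sets of jobs. So this choice costs at most $(1+3\varepsilon)Z^*$.

Theorem 3.2 with accuracy $\varepsilon^3/2$ therefore returns a schedule of cost at most $(1+3\varepsilon)Z^*+\varepsilon Z$. Repeat with the new schedule, starting each time from the original modes. Since costs are integers, $O(\log(2+Z))$ rounds give cost at most $(1+9\varepsilon)Z^*$. This completes the proof.

Some assumption on the costs is needed in Theorem 3.1(b). Take one edge and profits $b_j=w_j$, and let the cost be $B-1/2$ on $(0,B]$ and infinite above $B$. Deciding whether $f^*>0$ is then the subset sum problem. We do not know whether convexity alone is enough.

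## § 4. Semi-definite Relaxations

In the linear model, let $x_j\in\{0,1\}$ indicate full compression of job $j$. The saving is a multilinear quadratic polynomial in $x$.

A *data-independent relaxation of size $r$* is a set $\mathcal R_n$, depending only on $n$, that contains all points $(x,(x_ix_j)_{i<j})$ with $x\in\{0,1\}^n$. It must be an affine image of an affine section of the cone of positive semi-definite $r\times r$ matrices. Its value on an instance is the supremum of the linearized saving over $\mathcal R_n$. The usual MAX 2-SAT relaxation and every fixed level of the Lasserre hierarchy on the cube have this form and polynomial size.

We use three known facts. The *psd rank* of a matrix is the least $r$ for which its entries can be written as $\operatorname{Tr}(A_iB_j)$ with positive semi-definite $r\times r$ matrices $A_i,B_j$.

(F1) If a finite family of affine functions is nonnegative on a relaxation of size $r$, the matrix of their values at finitely many points of the relaxation has psd rank at most $r+1$ (see [19, 20]).

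(F2) Suppose that $F:\{0,1\}^m\to[0,\infty)$ is not a sum of squares of polynomials of degree at most $d$. Then the matrix $(F(x_T))$, indexed by the $m$-subsets $T$ of $\{1,\dots,n\}$ and the points $x\in\{0,1\}^n$, has psd rank $\Omega((n/\log n)^{d/4})$ as $n\to\infty$ (see [20]).

(F3) If $g$ has degree at most $d\le m/2$, the average of $g^2$ over the points of $\{0,1\}^m$ with $z$ ones has the form
$$\sum_{i=0}^d\sigma_i(z)\prod_{l=0}^{i-1}(z-l)(m-z-l),$$
where $\sigma_i$ is a sum of squares of polynomials of degree at most $d-i$. This is Blekherman's theorem, proved in [21]. That paper also studies quadratics of the kind used below.

**Theorem 4.1.** *Let $\mathcal R_n$ be data-independent relaxations of polynomial size, and let $1\le\gamma<9/8$. For all sufficiently large $n$, there is an instance of the linear model with $n$ jobs and optimal saving $1$ on which $\mathcal R_n$ has value greater than $\gamma$.*

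**Proof.** Put $F(z)=z^2-3z+2\gamma$. This is nonnegative at integers, but $F(3/2)<0$. We first show that for every $d$ there is an $m\ge3$ such that $F(x_1+\dots+x_m)$ is not a sum of squares of polynomials of degree at most $d$ on the cube.

Suppose otherwise. For all large $m$, (F3) gives a polynomial identity $F=\sum_{i=0}^dF_{i,m}$, where $F_{i,m}$ has the form of the $i$th summand in (F3). Each term has degree at most $2d$ and lies between $0$ and $F$ at $0,1,\dots,m$. Along a subsequence, the terms therefore converge coefficientwise.

Each limit lies between $0$ and $F$ at all nonnegative integers, so it has degree at most two. For $i\ge3$ it vanishes at $0,1,2$, and hence is zero. For $i\le2$ it is nonnegative at $3/2$. This contradicts $F(3/2)<0$.

Now choose $d$ so that $d/4$ exceeds the exponent in the size bound, and take a corresponding $m$. For each $m$-subset $T$, consider the instance with $w_j=p_j=1$ and $c_j=n-1$ for all $j$, with $u_j=1$ on $T$ and $u_j=0$ elsewhere. Compressing $z$ jobs of $T$ saves
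$$nz-\binom z2-(n-1)z=z-\binom z2 .$$
The optimal saving is $1$, and twice the difference between $\gamma$ and the saving is $F(z)$.

If $\mathcal R_n$ had value at most $\gamma$ for every $T$, then (F1) would bound the psd rank of $(F(\sum_{j\in T}x_j))$ by the size of $\mathcal R_n$ plus one. For large $n$ this contradicts (F2), which completes the proof.

Theorem 4.1 does not concern relaxations whose constraints use the job data. We also leave open whether the net saving has an approximation scheme in which the exponent of $N$ is independent of $\varepsilon$.
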